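# Expand, Then Solve: Short Proofs for Focused Refinement Typing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economou, Krishnaswami and Dunfield gave an index refinement type system for call-by-push-value, with a denotational semantics and an SMT-based typing algorithm. We give short proofs that the type system is semantically sound and that the algorithm, after one necessary repair, is decidable, sound and complete. We assume a decidable index domain in which every sort has a closed term, such as their linear arithmetic. The repair stops a bound index variable from escaping its scope. Without it the algorithm is either unsound or incomplete, and it changes no run in which nothing escapes. Our main observation is that a focusing stage produces the same list of constraints however its indexes are chosen, and that one pass over this list finds the only possible choice, up to provable equality. The proofs need no intermediate type system, no transitivity of subtyping and no admissibility of subsumption.

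## 1 Introduction

A programmer who calls an indexed function expects the type checker to work out the indexes. Let Nat(t) be the type of numerals representing t, and suppose

> f : ↓(∀n. Nat(n) → (n ≤ 5) ⊃ ↑Nat(n)).

To apply f to a value of type Nat(m), we must choose n. A declarative type system may guess m, or m + 0, or any term that equals m under the current assumptions. An algorithm must compute one choice, and it is complete only if that choice is never worse than a guess.

Economou, Krishnaswami and Dunfield [2023], henceforth EKD, address this problem for a language with inductive types, measures and general recursion. They allow quantification only over *value-determined* indexes. Their main theorem says that their algorithm is decidable, sound and complete, and they also prove the declarative system semantically sound.

Their algorithmic proof passes through two intermediate subtyping systems, an intermediate typing system and two equivalences on constraints. It depends on transitivity of subtyping and admissibility of subsumption, and has separate lemmas showing that equivalence, subtyping and typing solve existential variables. Their semantic proof shows that refined types are upward closed in the domain order. We show that this machinery can be avoided.

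*Contributions.* We treat the whole language of EKD, over a decidable index domain with a closed term of each sort. We give:

- A counterexample to the algorithmic theorem as printed, and a repair to the step that solves existential variables (Section 6.2).
- A direct proof that the repaired algorithm is decidable, sound and complete, for subtyping as well as typing (Section 7). The results apply to the printed algorithm on every run in which no variable escapes.
- A proof of type soundness whose only order-theoretic step is the fixed-point equation (Section 5).

We use the definitions of EKD, which we restate, and none of their lemmas. The appendix contains the proofs.

## 2 Overview

*Constraints do not depend on solutions.* The algorithm interleaves taking types apart with solving existential variables. But the choice of rule never depends on an index term. We can therefore first *expand* a goal into a list of constraints and then *scan* the list for solutions. The same list describes all declarative derivations of the goal, so no intermediate system is needed.

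*Solutions are forced.* The scan solves a variable only from an equation in the list, and every declarative guess satisfies that equation. One induction shows that every variable gets solved, because value typing, subtyping and equivalence traverse a type in the same way.

*Equal indexes are interchangeable.* It remains to replace the guesses by the computed solutions. EKD obtain this from subsumption. We simply replay the derivation, since its rules cannot distinguish provably equal indexes.

*Recursion needs only a fixed point.* A recursive program satisfies its defining equation. Strong induction on its termination index then shows that it has its type, with no reasoning about approximations.

## 3 Example: Applying a Function to a Successor

The type Nat(t) unrolls to

> (1 ∧ t = 0) + (∃k. Nat(k) × (1 ∧ t = 1 + k)).

Given y : Nat(m), apply f to the successor into(inj₂⟨y, ⟨⟩⟩). Expansion introduces variables n̂ and k̂ and gives the result type Nat(n̂) and three constraints:

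> m ≐ k̂; assert n̂ = 1 + k̂; guard n̂ ≤ 5.

A declarative derivation is a choice of n̂ and k̂ satisfying these. The scan sets k̂ to m and then n̂ to 1 + m, leaving 1 + m ≤ 5 as the only nontrivial query. A derivation may have chosen m + 1 for n̂, but the first two constraints force its choice to equal 1 + m.

## 4 Declarative System

### 4.1 Indexes and types

Index terms t, u are built from variables, linear arithmetic, Booleans and pairs, and each has a fixed sort. Propositions φ, ψ are Boolean combinations of comparisons t = u and t ≤ u. A logical context Θ lists sorted variables and propositions. We write Θ ⊨ φ if every valuation satisfying Θ satisfies φ. We use two properties of this domain: ⊨ is decidable [Barrett et al. 2009], and every sort has a closed term, written 0.

Types A, B are positive or negative:

> P, Q, R ::= 1 | 0 | P × Q | P + Q | ↓N | μ(F, α, t) | ∃a.P | P ∧ φ
>
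> N, M ::= P → N | ↑P | ∀a.N | φ ⊃ N

The type μ(F, α, t) contains the trees of signature F whose fold by the algebra α equals t. A functor F is a sum (⊕) of products (⊗). Each product ends in the unit I, and its other factors are Id or Const P.

The algebra has one clause for each summand. The clause binds variables b̄ᵢ at the i-th factor and has a body u with no other variables. We associate a type Qᵢ with each factor:

- At Id, the clause binds one variable b, and Qᵢ = μ(F, α, b).
- At Const(∃b̄ᵢ.Qᵢ), it binds the possibly empty quantifier prefix b̄ᵢ.

The *unrolling* of μ(F, α, t) replaces ⊕ by + and each summand by

> ∃b̄₁. Q₁ × (∃b̄₂. Q₂ × ( ⋯ ∃b̄ₙ. Qₙ × (1 ∧ t = u))).  (1)

The set Ξ(A) of *value-determined* variables is defined as follows.

- It is empty for 1, 0, I, Id and both shifts.
- It takes unions at ×, → and ⊗, and intersections at + and ⊕.
- It passes through Const, ∧ and ⊃, ignoring the proposition.
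- A quantifier removes its variable.
- Ξ(μ(F, α, t)) is Ξ(F), together with t if t is a variable.

A well-sorted type is *well-formed* if each quantifier binds a member of Ξ of its body. For each summand of a well-formed inductive type, the definitions give

> b̄ᵢ ⊆ Ξ(Qᵢ) and Ξ(F) ⊆ Ξ(Q₁) ∪ ⋯ ∪ Ξ(Qₙ).  (2)

Unrolling therefore preserves well-formedness, as does substitution for free variables.

*Extraction* deletes from A every ∃, ∀, ∧ and ⊃ that can be reached through these connectives, × and →. We write A° for the remaining type and ctx(A) for the context of deleted variables and propositions. A type is *simple* if ctx(A) is empty; A° is always simple.

Throughout, input types are well-formed and the types in a program context Γ are simple. Bound variables are kept distinct from all others, and both systems open a binder with the same name.

### 4.2 Equivalence, subtyping and focusing

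Values v are variables, ⟨⟩, pairs, injections, into(v) and thunks {e}. A spine s is a list of values. Figure 1 gives the rules for four kinds of *goal*, with Θ and Γ implicit. A spine goal also has a result type, which it inherits from its last subgoal.

| Goal | Items |
|---|---|
| **Values** | |
| v ⇐ ∃a.P | new a; v ⇐ P |
| v ⇐ P ∧ φ | v ⇐ P; assert φ |
| x ⇐ P, with P not an ∃ or ∧ | Γ(x) <: P |
| ⟨⟩ ⇐ 1 | none |
| ⟨v₁, v₂⟩ ⇐ P₁ × P₂ | v₁ ⇐ P₁; v₂ ⇐ P₂ |
| injₖ v ⇐ P₁ + P₂ | v ⇐ Pₖ |
| into(v) ⇐ μ(F, α, t) | v ⇐ the unrolling |
| {e} ⇐ ↓N | ⌈e ⇐ N⌉ |
| **Spines** | |
| s : ∀a.N | new a; s : N |
| s : φ ⊃ N | s : N; guard φ |
| v, s : P → N | v ⇐ P; s : N |
| · : ↑R | none; the result is R |
| **Subtyping** | |
| P <: ∃a.Q | new a; P <: Q |
| P <: Q ∧ φ | P <: Q; assert φ |
| 1 <: 1, or 0 <: 0 | none |
| P₁ × P₂ <: Q₁ × Q₂ | P₁ <: Q₁; P₂ <: Q₂ |
| P₁ + P₂ <: Q₁ + Q₂ | P₁ ≡ Q₁; P₂ ≡ Q₂ |
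| μ(F, α, t) <: μ(G, α, u) | F ≡ G; t ≐ u |
| ↓N <: ↓M | ⌈N <: M⌉ |
| ∀a.N <: M | new a; N <: M |
| φ ⊃ N <: M | N <: M; guard φ |
| P → N <: Q → M | Q <: P; N <: M |
| ↑P <: ↑Q | ⌈P <: Q⌉ |
| **Equivalence** | |
| same constructor among 1, 0, ×, +, →, I, Id, Const, ⊗, ⊕ | equivalence of components, left to right |
| P ∧ φ ≡ Q ∧ ψ, and likewise ⊃ | P ≡ Q; φ ≈ ψ |
| ∃b.P ≡ ∃b.Q, and likewise ∀ | P ≡ Q under b |
| μ(F, α, t) ≡ μ(G, α, u) | F ≡ G; t ≐ u |
| ↓N ≡ ↓M, and likewise ↑ | ⌈N ≡ M⌉ |

*Figure 1. The focusing rules, shared by both systems.*

Declaratively, a row derives its goal if its items hold once some term over Θ is substituted for the new variable, if any. "Under b" adds b to Θ, and we call such a variable *rigid*. A subgoal holds if it is derivable. The other items are *atoms*:

- "assert φ" and "guard φ" hold if Θ ⊨ φ.
- t ≐ u holds if Θ ⊨ t = u.
- φ ≈ ψ holds if φ and ψ have the same structure down to comparisons, whose corresponding sides are provably equal.
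- A *delayed* atom ⌈J⌉ holds if the judgment J is derivable.

Thus A ≡ B says that A and B differ only by provably equal index terms.

The *assumed side* of a subtyping goal is the left side if it is positive and the right side if it is negative. Subtyping has one further rule.

> **(E)** If the assumed side A is not simple, the goal follows from the same goal with A° for A, under Θ, ctx(A).

### 4.3 Typing

*Binding* x : P means adding ctx(P) to Θ and x : P° to Γ. Every rule with an annotation requires it to be well-formed.

For heads h, we have x ⇒ Γ(x), and (v : P) ⇒ P if v ⇐ P. For bound expressions g, we have (e : ↑P) ⇒ ↑P if e ⇐ ↑P. Also h(s) ⇒ ↑R if h ⇒ ↓N and s : N has result R.

If N is not simple, then e ⇐ N holds if e ⇐ N° holds under Θ, ctx(N). Against simple types the rules are:

- return v ⇐ ↑P if v ⇐ P.
- λx.e ⇐ P → M if e ⇐ M, binding x : P.
- (let x = g; e) ⇐ N if g ⇒ ↑P and e ⇐ N, binding x : P.
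- match h C ⇐ N if h ⇒ P and the clauses C check against P and N.
- unreachable ⇐ N if Θ is inconsistent.
- rec x : (∀a:ℕ. M). e ⇐ N if ∀a.M <: N and e ⇐ M under Θ, a, binding x : ↓(∀a′. (a′ < a) ⊃ [a′/a]M).

Clauses check against ∃a.Q or Q ∧ φ by adding a or φ to Θ and continuing with Q. Otherwise there is one clause for each constructor of P, which is 1, 0, a product, a sum or an inductive type. Each body is checked against N, binding the clause's variables to the components of P. The component of an inductive type is its unrolling.

### 4.4 Structural properties

Write Θ′ ⊒ Θ if Θ′ declares all the variables of Θ and entails all its propositions. The next lemma combines weakening with replacement of equals.

**Lemma 4.1 (Transport).** *Suppose a judgment is derivable under Θ, and Θ′ ⊒ Θ. Replace its input types, including those in Γ, by types equivalent under Θ′. The new judgment is derivable under Θ′, with an equivalent output if it has one.*

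**Lemma 4.2 (Extraction Inversion).** *A subtyping goal with assumed side A is derivable under Θ if and only if the goal with A° for A is derivable under Θ, ctx(A).*

Each is one induction on derivations (Appendix A).

## 5 Type Soundness

### 5.1 Unrefined system

Erasing indexes gives simply typed call-by-push-value with recursion. Erasure preserves typing: substitution, extraction and subtyping leave erased types unchanged, and an unrolling erases to the usual unfolding.

We use the standard model [Gunter 1992; Levy 2004]. Positive types denote cpos, negative types denote pointed cpos, and terms denote continuous functions. The shift ↑ is lifting, and let is its bind. An inductive type denotes finite trees ordered fieldwise, a disjoint sum of finite products of cpos. Both into and thunking denote identities, unreachable denotes ⊥, and rec denotes a least fixed point. A refined term denotes what its erasure denotes, so its meaning ignores index variables.

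### 5.2 Refined system

At a valuation δ, a type A denotes a subset ⟦A⟧δ of the domain of its erasure.

- The types 1, 0, × and + have their set-theoretic meanings, and ⟦↓N⟧δ = ⟦N⟧δ.
- The quantifiers ∃ and ∀ denote union and intersection over values of the variable.
- If φ is true at δ, then P ∧ φ and φ ⊃ N mean P and N. Otherwise they denote the empty set and the whole domain, respectively.
- ⟦P → N⟧δ contains the continuous functions that map ⟦P⟧δ into ⟦N⟧δ.
- ⟦↑P⟧δ contains the lifted elements of ⟦P⟧δ, and not ⊥.
- ⟦μ(F, α, t)⟧δ contains the trees whose constant fields all lie in their refined types and whose fold is the value of t.

The fold evaluates the clause body at each node. The variable of an Id factor is the fold of that subtree. The variables b̄ᵢ of a constant factor take values that put the field in ⟦Qᵢ⟧. These values are unique by (2) and the following lemma.

**Lemma 5.1 (Determinacy and Unrolling).**

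1. *If ⟦P⟧δ and ⟦P⟧δ′ intersect, then δ and δ′ agree on Ξ(P).*
2. *An inductive type and its unrolling have the same denotation.*

**Lemma 5.2 (Extraction and Subtyping).** *Let δ satisfy Θ, and let δ′ range over its extensions satisfying the extracted context.*

1. *V ∈ ⟦P⟧δ if and only if V ∈ ⟦P°⟧δ′ for some δ′.*
2. *An element of the domain of N lies in ⟦N⟧δ if and only if it lies in ⟦N°⟧δ′ for all δ′.*
3. *If A <: B under Θ, then ⟦A⟧δ ⊆ ⟦B⟧δ.*

**Theorem 5.3 (Type Soundness).** *Let δ satisfy Θ and assign each x in Γ an element of ⟦Γ(x)⟧δ.*

1. *A head, bound expression, value or expression of type A denotes an element of ⟦A⟧δ.*
2. *Clauses that check against P and N map ⟦P⟧δ into ⟦N⟧δ.*
3. *A spine s : N with result R maps ⟦N⟧δ into ⟦↑R⟧δ.*

The proofs are in Appendix B. Total correctness and consistency follow at once: a closed expression of type ↑P does not denote ⊥, and no closed term has an empty type.

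## 6 Algorithmic System

### 6.1 Contexts, goals and verification

An algorithmic context Δ declares existential variables â and may solve some of them by terms over Θ. An object without existential variables is *ground*. Solutions are ground, and [Δ] substitutes them.

Only one type in a goal, its *pattern*, may be non-ground. This is the type in a value or spine goal, the side not assumed in a subtyping goal, or the right side of an equivalence. Negative equivalences arise only between ground types. As in EKD, inputs satisfy [Δ]J = J.

The judgment Θ; Δ; Γ ⊢ J / χ ⊣ Δ′ runs a goal J, producing atoms χ, a context Δ′ and, for a spine, a result. It selects the row of Figure 1 for J, failing if there is none, and takes three steps.

1. If the row says "new a", declare a fresh â and put it for a.
2. Process the items from left to right, applying the current context to each. Run a subgoal recursively. Output an atom, remembering the rigid variables it lies under, and try to instantiate from it.
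3. Apply the final context to the outputs. If â was declared, fail unless it is solved, and then delete it.

*Instantiation* solves â by t when the atom, with the current context applied, has one of the forms

> assert â = t,  t ≐ â,  (t = t′) ≈ (â = u),  (3)

where t is ground and has the sort of â.

A ground atom is *verified* by deciding its judgment if it is delayed, and by validity queries otherwise. To *decide* a ground goal, first extract its assumed side if it is a subtyping goal. Then run it from the empty context and verify its output. The other judgments are decided by the rules of Section 4.3.

These are the algorithmic rules of EKD, written as one scheme. Their rules order and group the constraints differently, add trivially true ones, and skip redundant applications of the context. They also extract from a delayed subtyping atom when emitting it. None of this affects verification, since extraction commutes with substitution.

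### 6.2 A scope escape and its repair

In (3), the term t may mention a rigid variable that is not in scope for â. Let Box(Q) = μ(Const Q ⊗ I, α₀, 0), where α₀ binds nothing and has body 0. With Θ empty, consider

> x : Box(∃a. Nat(a) × Nat(u)) ⊢ return x ⇐ ↑∃b. Box(∃a. Nat(a) × Nat(b)).

All these types are well-formed. The judgment is derivable exactly when some closed t satisfies a:ℕ ⊨ u = t. So it is derivable for u = a − a, and not for u = a.

In both cases the printed rules solve b̂ by u under a, and output only trivially true constraints. If the ill-scoped solution is tolerated, both programs are accepted and soundness fails. If it is rejected, as EKD's definition of well-formed contexts requires, both are rejected and completeness fails. The theorem as printed is thus false under either reading.

**Repair.** *An atom of a form in (3), lying under rigid variables b̄, solves â by [0/b̄]t.*

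The atom is still output under b̄, so verification checks that t does not depend on b̄. In the example, the queries are a − a = 0 − 0, which is valid, and a = 0, which is not.

From now on "the algorithm" means the repaired one. When no solution mentions a rigid variable, it takes the same steps as the printed algorithm, so our theorems cover all such runs. In particular, the printed algorithm that rejects escapes is decidable and sound on all inputs.

## 7 Algorithmic Metatheory

We order judgments lexicographically by the size of the program term and then the total size of the input types outside Γ. Subtyping and equivalence have term size zero. Type size counts type and functor constructors and ignores index terms. Every subgoal, delayed atom and typing premise is smaller than its conclusion. We call this order the *measure*.

### 7.1 Expansion and scanning

To *expand* a goal J, apply Figure 1 exhaustively, introducing a fresh existential variable at each "new" but solving nothing. Expansion either gets stuck or yields a tree of goals. We write L for its atoms in left-to-right order, and R for its result if J is a spine goal.

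To *scan* L from Δ, declare the new variables and try instantiation on each atom in turn. We write Δ⁺ for the final context.

**Lemma 7.1 (Factorization).** *The run of J from Δ succeeds if and only if J expands and Δ⁺ solves every new variable. Its outputs are then χ = [Δ⁺]L, the result [Δ⁺]R, and the context Δ′ obtained by deleting the new variables from Δ⁺.*

Below, Ω assigns ground terms over Θ to all the variables of Δ, and ω is an extension of Ω to the new variables. Such an assignment *extends* a context if it contains the context's solutions. It *agrees* with the context if its terms are provably equal to those solutions under Θ. Agreement is what EKD call relaxed extension.

**Lemma 7.2 (Expansion).**

1. *If J expands and [ω]L holds, then [Ω]J is derivable, with result [ω]R.*
2. *Suppose [Ω]J is derivable and its assumed side, if any, is simple. Then J expands, and for some ω the atoms [ω]L hold and the derivation has result [ω]R.*

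**Lemma 7.3 (Forced Solutions).** *Suppose J expands, [ω]L holds, and ω agrees with Δ. Then ω agrees with Δ⁺, and Δ⁺ solves every new variable.*

Only the last lemma uses value-determinedness. These lemmas and the theorems below are proved in Appendix C.

### 7.2 Decidability

**Theorem 7.4 (Decidability).** *All judgments of the repaired algorithm, including verification, are decidable. Every solver query is quantifier-free and ground.*

### 7.3 Algorithmic soundness

**Theorem 7.5 (Algorithmic Soundness).** *For the repaired algorithm:*

1. *Every accepted ground judgment is derivable, with the same output.*
2. *Suppose Θ; Δ; Γ ⊢ J / χ ⊣ Δ′, the assignment Ω extends Δ′, and [Ω]χ is verified. Then [Ω]J is derivable. If the run has result R′, the derivation has result [Ω]R′.*

### 7.4 Algorithmic completeness

**Theorem 7.6 (Algorithmic Completeness).** *For the repaired algorithm:*

1. *Every derivable ground judgment is accepted. A head synthesizes the same type as in the derivation, and a bound expression or spine an equivalent one.*
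2. *Suppose [Ω]J is derivable and Ω agrees with Δ. If J is a subtyping goal with assumed side A, replace A by A° and Θ by Θ, ctx(A). Then Θ; Δ; Γ ⊢ J / χ ⊣ Δ′, where Ω agrees with Δ′ and [Ω]χ is verified. If the run has result R′, then [Ω]R′ is equivalent to the derivation's result.*

Taking J to be a subtyping, value or spine goal gives the corresponding statements of EKD's Section 7.

## 8 Related Work

*Focused refinement typing.* The type system, the algorithm, value-determinedness and the theorem statements are due to EKD. So are the statements of Lemmas 4.2, 5.1 and 5.2, in essence. Their proof builds on the method of threaded contexts and context extension of Dunfield and Krishnaswami [2013, 2019]. Economou's thesis treats a richer system with modular refinements, which we do not cover. We know of no other proof for the system considered here.

*Generating and solving constraints.* Dependent ML [Xi and Pfenning 1999] generates existentially quantified constraints and then tries to eliminate the quantifiers using equations. Separating generation from solving is also standard for ML [Pottier and Rémy 2005]. We take this idea from them, and show that EKD's algorithm factors in this way and that elimination succeeds whenever a derivation exists. Flux [Lehmann et al. 2023] likewise instantiates refinement parameters from actual arguments.

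*Scope.* Keeping rigid variables out of solutions is a familiar requirement in unification under a mixed prefix [Miller 1992]. Balik et al. [2026] report a similar escape in an algorithm for type and effect reconstruction. In our setting a scope check alone loses completeness, because a term can mention a variable without depending on it.

*Termination and semantics.* Well-founded induction on an index is the usual justification for metric-based recursion [Xi 2001], and combining it with the fixed-point equation is folklore. Ferrarini et al. [2027] model refinement types with further features, including impredicative polymorphism.

## 9 Conclusion and Future Work

Once the scope escape is repaired, the correctness of EKD's algorithm comes down to two facts. A focusing stage has a fixed list of constraints, and value-determinedness puts an equation for each unknown into that list in a usable order.

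We have not reproved EKD's results on substitution of program values, which our theorems do not need. Mechanizing these proofs and extending them to multi-argument measures are natural next steps.

## A Properties of the Declarative System

**Proof of Lemma 4.1.** Equivalent types differ only by provably equal index terms. This gives four facts.

- (i) The relations ≡ and ≈ are equivalence relations and persist from Θ to Θ′. Propositions related by ≈ have the same truth value wherever the context holds.
- (ii) Equivalent types have the same outer form and equivalent components. One is simple exactly when the other is.
- (iii) Unrolling, and substituting the same term, take equivalent types to equivalent types.
- (iv) If A ≡ B under Θ′, then ctx(A) and ctx(B) have the same variables and ≈-related propositions. Hence (Θ′, ctx(B)) ⊒ (Θ, ctx(A)), and A° ≡ B° under the former context.

Fact (i) settles equivalence judgments. For the others, we induct on the derivation and reapply its last rule with the same witness term. The rule still applies by (ii). Validity premises survive by (i), and annotations are unchanged and remain well-formed.

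In any other premise, the types come from the conclusion, an annotation or an earlier premise's output, by taking components, substituting, unrolling or extracting. The logical context grows only by a variable, a proposition from such a type, or an extracted context. By (i)–(iv), and the induction hypothesis for any earlier output, the new premise is related to the old one as the lemma requires. The induction hypothesis then derives it. The outputs are equivalent for the same reasons. ∎

**Proof of Lemma 4.2.** If A is simple there is nothing to prove. Otherwise, the "if" direction is rule (E).

For "only if", induct on the derivation. If it ends in (E), take the premise. Otherwise it ends in a subtyping row for ∃, ∧, ×, ∀, ⊃ or →. Apply the induction hypothesis to each subtyping premise. Each context so extracted is part of ctx(A), so Lemma 4.1 moves all the premises to Θ, ctx(A). Reapply the row. ∎

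## B Semantic Metatheory

Denotations depend on index terms only through their values. So equivalent types have equal denotations at valuations satisfying Θ. Likewise, ⟦[t/a]A⟧δ is the denotation of A with a set to the value of t.

**Proof of Lemma 5.1.** (1) Induct on P. Every case but μ(F, α, t) follows directly from the definition of Ξ and the induction hypothesis.

Let a tree V lie in both denotations of μ(F, α, t). The constant fields at its root lie in their types at both δ and δ′. By the induction hypothesis, the valuations agree on Ξ of each such type, and hence on Ξ(F).

The two folds of V are equal, by an inner induction on V. The variables of Id factors have equal values by the inner hypothesis. The variables b̄ᵢ of constant factors have equal values by the outer hypothesis and (2). A clause body has no other variables. So t has the same value at δ and δ′.

(2) By formula (1), V lies in the unrolling exactly when it is a node of some summand and there are values for the b̄ᵢ that put each field in ⟦Qᵢ⟧ and make t = u true. By the first part and the definition of Qᵢ, these are the values the fold uses. The condition therefore says that all constant fields of V lie in their types and that V folds to t. ∎

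**Proof of Lemma 5.2.** Parts (1) and (2) are by induction on the type. The cases for ∃, ∧, ∀ and ⊃ restate their denotations, and simple types are immediate. At × and →, the two extracted contexts bind disjoint variables, so an extension satisfying both is a pair of independent extensions. This settles ×. For →, also note that "(∃δ₁. X) implies (∀δ₂. Y)" is equivalent to "∀δ₁, δ₂. X implies Y".

Part (3) is by induction on the derivation, using that both sides have the same erasure. Rule (E) uses parts (1) and (2). The quantifier rows use the value of the witness, and the ∧ and ⊃ rows use the validity premise. The + and μ rows relate equivalent types. The other rows hold because the constructors are monotone, except that → is antitone in its argument. ∎

**Proof of Theorem 5.3.** Induct on the derivation. Each term already lies in the domain of its erased type.

- Variables use the assumption on δ and Lemma 5.2(3).
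- Value and spine rows for quantifiers use the value of the witness. Those for ∧ and ⊃ use the validity premise.
- Constructing and matching into(v) use Lemma 5.1(2).
- When a rule binds x : P to V ∈ ⟦P⟧δ, Lemma 5.2(1) extends δ so that the induction hypothesis applies. The result type does not mention the added variables. In a let, the bound expression supplies such a V because ⊥ ∉ ⟦↑P⟧δ.
- Matching on ∃ or ∧ extends δ in the same way, by their denotations.
- Checking against a non-simple type uses Lemma 5.2(2).
- For unreachable, no δ satisfies Θ.

The remaining rules other than rec follow by applying the definition of the type's denotation to the induction hypotheses.

Finally, let f be the denotation of rec x : (∀a.M). e. Since f is a fixed point, f = ⟦e⟧(δ, f/x). We show that f ∈ ⟦M⟧(δ, n/a) by strong induction on n. The hypothesis for all smaller numbers says exactly that

> f ∈ ⟦↓(∀a′. (a′ < a) ⊃ [a′/a]M)⟧(δ, n/a).

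So (δ, n/a, f/x) satisfies the context of the premise for e. The outer induction hypothesis gives f = ⟦e⟧(δ, f/x) ∈ ⟦M⟧(δ, n/a). Hence f ∈ ⟦∀a.M⟧δ, which is contained in ⟦N⟧δ by Lemma 5.2(3). ∎

## C Algorithmic Metatheory

At most one row of Figure 1 applies to a goal. Substitution does not affect which one, since algebras are closed and the choice otherwise ignores index terms. Substitution also commutes with forming the row's items.

**Proof of Lemma 7.1.** Induct on the measure. Applying the current context to an item before expanding it gives the same atoms as applying it afterwards. This does not affect instantiation, which applies the current context anyway. So, by the induction hypothesis, processing a row's items in order scans consecutive segments of L.

A new variable occurs only in the atoms of the row that introduces it. It is therefore solved at the end of that row exactly when it is solved in Δ⁺, and deleting it does not affect later items. Step 3 applies every solution to the outputs. ∎

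**Proof of Lemma 7.2.** Induct on the measure. For (1), apply the declarative reading of J's row, using ω(â) as the witness for its new variable â.

For (2), rule (E) does not apply, so the derivation ends in J's row. The assumed sides of its subgoals are again simple, being components of a simple type or types in Γ. Extend Ω by the derivation's witness, if there is one. This is a term over Θ, because no row with "new" occurs under a rigid variable. Apply the induction hypothesis to the subgoals. Their new variables are disjoint, so the resulting assignments combine into one ω. ∎

**Proof of Lemma 7.3.** *Agreement.* Suppose ω agrees with the current context, and an atom under b̄ solves â by [0/b̄]t. The atom holds under ω. Each form in (3) then gives Θ, b̄ ⊨ ω(â) = t, because t is ground and the solutions already substituted into it agree with ω. The term ω(â) does not mention b̄. Substituting 0 for b̄ gives Θ ⊨ ω(â) = [0/b̄]t, so agreement is preserved.

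*Solving.* We prove the following by induction on the expansion tree.

> Once the scan has passed the atoms of a goal with pattern A, every existential variable in Ξ(A) is solved.

This suffices. A new variable comes from a quantifier of a well-formed type, so it lies in Ξ of the pattern of that row's subgoal.

The row for x passes its pattern on unchanged. The other rows treat a pattern alike, whichever kind of goal they belong to.

- (a) At ×, → and ⊗, there is a subgoal for each component, in order.
- (b) At + and ⊕, there is a subgoal for at least one component.
- (c) At a quantifier or Const, there is a subgoal for the body. A quantified variable becomes existential or rigid.
- (d) At ∧ and ⊃, there is a subgoal for the body, followed by an atom. For P ∧ φ this atom is "assert φ" or some ψ ≈ φ.

In these cases the claim follows from the induction hypothesis and the definition of Ξ. The only other pattern whose Ξ can be nonempty is μ(F, α, t).

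If the goal is a subtyping or equivalence, its items are F′ ≡ F and t′ ≐ t, with t′ ground. The induction hypothesis covers Ξ(F). The atom solves t if t is an unsolved variable.

Otherwise the subgoal checks a value against the unrolling. By (a)–(d), for some summand of the form (1), its subtree contains goals with patterns Q₁, …, Qₙ, followed by the atom for t = u. Apply the induction hypothesis to these n goals. By (2), when the scan reaches that atom, the existential variables of Ξ(F) are solved, and each variable of each b̄ᵢ is solved or rigid. The body u has no other variables, so it is now ground.

Suppose t is still an unsolved variable. If the atom is "assert t = u", it has the first form in (3). If it is ψ ≈ (t = u), then ψ is ground, and ψ is an equation of the same sort because the atom holds under ω. This is the third form in (3). Either way, t is solved. ∎

**Proof of Theorem 7.4.** The rules are deterministic. Every recursive call decreases the measure, including the verification of a delayed atom, and extraction does not increase it. The remaining checks are syntactic tests and validity queries. A successful run from the empty context solves all its variables, so by Lemma 7.1 its outputs are ground. Rigid variables enter Θ as free variables, so the queries have no quantifiers. ∎

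**Proof of Theorem 7.5.** Induct on the measure, proving (2) before (1).

For (2), let ω combine Ω with the solutions that Δ⁺ gives the new variables. By Lemma 7.1, [Ω]χ = [ω]L and [Ω]R′ = [ω]R. These atoms are verified, so they hold: the delayed ones by the induction hypothesis, and the others by definition. Apply Lemma 7.2(1).

For (1), a goal is handled by (2) with empty contexts, together with Lemma 4.2 for subtyping. Every other judgment has the same rule in both systems, so we apply the induction hypothesis to its premises. ∎

**Proof of Theorem 7.6.** Induct on the measure, proving (2) before (1).

For (2), Lemma 4.2 lets us take any assumed side to be simple. Agreement persists in the larger logical context. Lemma 7.2(2) gives an ω such that [ω]L holds. By Lemma 7.3, Δ⁺ solves every new variable and agrees with ω. By Lemma 7.1, the run succeeds, and Ω agrees with Δ′.

Let ω′ apply Δ⁺ and then Ω, so that [Ω]χ = [ω′]L and [Ω]R′ = [ω′]R. The assignments ω and ω′ give provably equal terms to every variable. So they turn each type into equivalent types, and in particular [ω]R ≡ [Ω]R′. Moreover [ω′]L holds: the delayed atoms by Lemma 4.1, and the others by replacing equals with equals. The induction hypothesis verifies the delayed atoms, and validity queries verify the rest.

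For (1), a goal is handled by (2) with empty contexts. For every other judgment, the algorithm selects the derivation's last rule, and we apply the induction hypothesis to its premises. The premises are the same in both systems except in let x = g; e. There the derivation has g ⇒ ↑P, while the algorithm may return ↑P′ with P ≡ P′. By Lemma 4.1 and fact (iv) of its proof, the derivation for e binding x : P gives one binding x : P′. Since e is a smaller term, the induction hypothesis applies to it. ∎
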